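# Minimax rates of one-step iterations and the parallel multisplitting TOR method for positive definite systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, the best worst-case convergence rate of a stationary one-step iteration $x\leftarrow x-H(Ax-b)$ over all symmetric matrices $B\preceq A\preceq C$, where $0\prec B\prec C$. If $\mu_1\le\dots\le\mu_n$ are the eigenvalues of $C^{-1}B$, this rate has order $\min_j\sqrt{\mu_j\mu_{n+1-j}}$. Under a local approximation condition on the vectors of low energy, the parallel multisplitting TOR method attains the optimal order with explicit splittings and parameters. For conforming, quasi-uniform finite element discretizations of symmetric coercive Dirichlet problems of order $2s$, its convergence factor is at most $1-ch^s$, although the unknowns are relaxed in independent groups of bounded size. We also show that Chang's parameter range for H-matrices fails for positive definite matrices. It becomes valid, for arbitrary diagonal weights, when its constant $2$ is replaced by $3/2$.

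**Keywords:** Multisplitting; TOR method; Positive definite matrix; Optimal parameters; Rate of convergence

**AMS classifications:** 65F10, 65N22

## 1. Introduction

Consider a linear system

$$Ax=b, \tag{1}$$

where $A\in R^{n\times n}$ is symmetric positive definite. A multisplitting method of O'Leary and White [13] applies $K$ splittings $A=M_k-N_k$ simultaneously and combines the results by nonnegative diagonal matrices $E_k$ with sum $I$. It is a stationary one-step iteration

$$x^{m+1}=x^m-H(Ax^m-b),\qquad m=0,1,\dots, \tag{2}$$

with $H=\sum_kE_kM_k^{-1}$. We write $T=I-HA$ and call $1-\rho(T)$ the rate.

Relaxed versions were introduced by Frommer and Mayer [6], Wang [19] and Chang [3]. Chang's TOR method has three parameters. His theorem gives convergence for H-matrices when

$$0\le\alpha,\beta\le\omega,\qquad 0<\omega<\frac{2}{1+\rho_J}, \tag{3}$$

where $\rho_J=\rho(|I-D^{-1}A|)$ and $D=\operatorname{diag}(A)$. He asked whether this remains true for positive definite matrices, and how the parameters should be chosen optimally.

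For sequential SOR, the optimal parameter raises the rate from the order of the Jacobi rate to its square root. Young [20] proved this for consistently ordered matrices and Kahan for Stieltjes matrices (see [17]); finite element equations are studied in [5]. Multicolour SOR [1] is parallel, but needs an exchange of data after each colour. Semi-iterative and momentum methods [7, 12] obtain a square root by keeping a second vector. For $B=aI$ and $C=\Lambda I$, the heavy ball method is worst-case optimal among multistep methods with fixed scalar coefficients [15]. In contrast, nearest-neighbour averaging on a line cannot be accelerated with one number per node [14]. Nonsymmetric dynamics are known to accelerate Markov chains [4] and diffusions [8, 10]. The last two papers optimize the rate in continuous time for a single known matrix.

In this paper we find how much acceleration the form (2) permits on a class $B\preceq A\preceq C$. Theorem 1 shows that the optimal worst-case rate has order $\min_j\sqrt{\mu_j\mu_{n+1-j}}$. Informally, an error component of high energy can serve as the momentum of one component of low energy, and no matrix $H$ can do essentially better.

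In Section 2 we construct TOR splittings that use this effect. Section 3 contains Theorem 1 and shows that these splittings attain the optimal order under a local approximation condition (Theorem 2). The condition holds for standard finite element discretizations of elliptic systems of any order (Corollary 1). This answers Chang's second question in the worst-case sense, up to constants, for that class of matrices. The parameters lie far outside (3). Theorem 3 and Example 2 answer his first question.

## 2. Parallel multisplitting TOR method

Following [3], let

$$A=D-L_k-F_k-U_k,\qquad k=1,\dots,K,$$

where $L_k,F_k$ are strictly lower triangular and $U_k$ is strictly upper triangular. The parallel multisplitting TOR method is (2) with

$$H=\omega\sum_{k=1}^KE_k(D-\alpha L_k-\beta F_k)^{-1}. \tag{4}$$

It is invariant under diagonal scaling, so we take $D=I$ whenever we discuss it.

Partition the indices into *cells*. For the $j$th cell choose a space $V_j$ of vectors supported on it, and put $V=\bigoplus_jV_j$. Call $V_j$ *balanced* if the cell can be divided into three classes so that every $v\in V_j$ has at most $2/5$ of $\|v\|^2$ on each class. For instance, the constants on a cell of three points form a balanced space. Within each cell we number the three classes consecutively.

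If $V_j=\{0\}$, put $R_j=0$. Otherwise let the columns of $X$ be an orthonormal basis of the balanced space $V_j$, and let $X_1,X_2,X_3$ be the row blocks of $X$. The matrices $G_i=X_i^TX_i$ have sum $I$, so their eigenvalues lie in $[1/5,2/5]$. Define

$$Z_i=X_iG_i^{-1},\qquad C_{21}=I-2G_3,\quad C_{31}=I-2G_2,\quad C_{32}=I-2G_1,$$

$$R_j=\begin{bmatrix}0&0&0\\ Z_2C_{21}Z_1^T&0&0\\ Z_3C_{31}Z_1^T&Z_3C_{32}Z_2^T&0\end{bmatrix},\qquad R=\bigoplus_jR_j. \tag{5}$$

Distribute the cells among $K$ processors in any way. Let $E_k$ be the coordinate projector of processor $k$, put $L_k=E_kR$, and let $F_k$ complete the splitting. With $\beta=0$, (4) becomes

$$H=\omega(I-\alpha R)^{-1}. \tag{6}$$

One step consists of one residual evaluation and independent triangular solves in the cells. The matrix $R$ is built from the spaces $V_j$ alone. It need not consist of entries of $A$, although the corresponding matrix in Example 1 does.

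## 3. Convergence

Norms without subscript are Euclidean or spectral, and $\|x\|_A^2=x^TAx$. We write $A\preceq C$ ($A\prec C$) if $C-A$ is positive semidefinite (definite). Given a subspace, $P$ denotes the orthogonal projector onto it and $Q=I-P$.

**Definition 1.** A nonsingular real matrix $M$ is *adapted* to a subspace if $W=M+M^T$ satisfies $WP=0$ and $W\succeq Q$, and if

$$PMP=0,\qquad \|M\|\le3,\qquad\|M^{-1}\|\le7 .$$

We need four lemmas.

**Lemma 1** (Marcus, Spielman and Srivastava [11, Corollary 1.5]). *If $\sum_iu_iu_i^T=I$ and $\|u_i\|^2\le\delta$ for all $i$, then the indices can be divided into three classes such that the sum of $u_iu_i^T$ over each class has norm at most $(1/\sqrt3+\sqrt\delta)^2$.*

Apply this to the rows of $X$ with $\delta=1/400$. It shows that $V_j$ is balanced whenever

$$v_i^2\le\|v\|^2/400\qquad\text{for all }v\in V_j\text{ and all }i. \tag{7}$$

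**Lemma 2.** *If $V_j$ is balanced, then $M=I-R_j$ is adapted to $V_j$.*

**Proof.** The case $V_j=\{0\}$ is clear. Otherwise put $C_{li}=C_{il}$. Then $C_{il}\succeq I/5$ and $\sum_{l\ne i}C_{il}=2G_i$. For $x=(x_1,x_2,x_3)$ write $t_i=Z_i^Tx_i$ and $x_i=X_it_i+r_i$. Then $X_i^Tr_i=0$, so $\|x_i\|^2=t_i^TG_it_i+\|r_i\|^2$ and

$$x^TWx=2\sum_i\|r_i\|^2+\sum_{i>l}(t_i-t_l)^TC_{il}(t_i-t_l).$$

This form is nonnegative and vanishes on $V_j$, whence $WP=0$. If $\bar t$ is the mean of $t_1,t_2,t_3$, then

$$\|Qx\|^2\le\|x-X\bar t\|^2\le\sum_i\|r_i\|^2+\frac2{15}\sum_{i>l}\|t_i-t_l\|^2\le x^TWx .$$

Next, $X^TMX=I-C_{21}-C_{31}-C_{32}=0$, so $PMP=0$. Finally, for a second vector $x'$, the Cauchy–Schwarz inequality gives

$$|x'^TR_jx|\le\Big(\sum_{i>l}t_i'^TC_{il}t_i'\Big)^{1/2}\Big(\sum_{i>l}t_l^TC_{il}t_l\Big)^{1/2}\le2\|x'\|\|x\| .$$

Thus $\|R_j\|\le2$. Since $R_j^3=0$, we get $\|M\|\le3$ and $\|M^{-1}\|\le7$. $\square$

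The next lemma is the main estimate. Its proof adds small indefinite terms to the energy, a device familiar from hypocoercivity [18] and from the analysis of momentum methods. The proof does not need linearity, so we state the lemma for convex functions.

**Lemma 3.** *Let $R^n$ be an orthogonal sum of spaces. On the $j$th space let $M_j$ be adapted to a subspace with projectors $P_j,Q_j$. Suppose $0<a_j\le\sigma_j\le1$ and $0<\gamma\le\sqrt{a_j\sigma_j}$ for all $j$, and put*

$$B=\bigoplus_j(a_jP_j+\sigma_jQ_j),\qquad H=\frac1{2000}\bigoplus_j\Big(M_j+\frac{\gamma}{\sigma_j}I\Big)^{-1}.$$

*Let $\Phi$ be convex, with $1$-Lipschitz gradient and minimizer $x^*$. Suppose that $\mathcal E(x)=2(\Phi(x)-\Phi(x^*))$ satisfies $\mathcal E(x)\ge\|x-x^*\|_B^2$ for all $x$. Then the iterates $x^{m+1}=x^m-H\nabla\Phi(x^m)$ satisfy*

$$\mathcal E(x^m)^{1/2}\le\tfrac54(1-10^{-6}\gamma)^m\,\mathcal E(x^0)^{1/2}.$$

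*In particular, if $B\preceq A\preceq I$, then*

$$\|(I-HA)^m\|_A\le\tfrac54(1-10^{-6}\gamma)^m,\qquad m=0,1,\dots. \tag{8}$$

**Proof.** Take $x^*=0$ and $\eta=1/2000$. Let $M,P,Q$ be the direct sums, $W=M+M^T$, and $\Xi=\bigoplus_j(\gamma/\sigma_j)I$. Then $0\prec\Xi\preceq I$. Since $\Xi$ is scalar on each block and $W\succeq0$,

$$\|(M+\Xi)u\|\ge\|Mu\|\ge\|u\|/7\qquad\text{for all }u. \tag{9}$$

Define the symmetric matrix

$$S=PM+M^TP=PMQ+QM^TP .$$

It satisfies $\|S\|\le3$ and $PS=PM$.

Let $x$ be an iterate, $y=\nabla\Phi(x)$ and $u=(M+\Xi)^{-1}y$. The next iterate is $x'=x-\eta u$, and primes will refer to it. Put $Y=\sum_j\|u_j\|^2/\sigma_j$. Then $u^T\Xi u=\gamma Y$ and $\|u\|^2\le Y$.

For any two points, convexity and the Lipschitz condition give [12, Theorem 2.1.5]

$$\Phi(p)\ge\Phi(q)+\nabla\Phi(q)^T(p-q)+\tfrac12\|\nabla\Phi(p)-\nabla\Phi(q)\|^2 .$$

Taking $(p,q)=(x,x'),(x,0),(0,x)$, we obtain

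$$\mathcal E'-\mathcal E\le-2\eta u^Ty'-\|y-y'\|^2,\qquad \|y\|^2\le\mathcal E,\qquad x^Ty\ge\mathcal E/2. \tag{10}$$

(1) We first find a decreasing modification of $\mathcal E$. Put $w=(u+u')/2$, $d=u-u'$ and $N=2S-M+M^T$. Expansion gives

$$2u^TMu'+u^TSu-u'^TSu'=w^TWw+w^TNd-\tfrac12d^TMd .$$

Here $PN=PW=0$ and $\|N\|\le12$. The right side is therefore at least

$$\|Qw\|^2-12\|Qw\|\|d\|-1.5\|d\|^2\ge-37.5\|d\|^2 .$$

Also $2u^T\Xi u'=u^T\Xi u+u'^T\Xi u'-d^T\Xi d\ge\gamma Y-\|d\|^2$. Adding these estimates,

$$2u^Ty'\ge u'^TSu'-u^TSu+\gamma Y-38.5\|d\|^2 .$$

By (9), $38.5\,\eta\|d\|^2\le\|y-y'\|^2$. Hence (10) yields

$$\mathcal E'+\eta u'^TSu'\le\mathcal E+\eta u^TSu-\eta\gamma Y. \tag{11}$$

(2) Next we estimate the change in $x^TSx$. Since $P(S-M)=0$,

$$x^TSu=x^Ty-x^T\Xi u+(Qx)^T(S-M)u .$$

Let $\xi_j^2=a_j\|P_jx_j\|^2+\sigma_j\|Q_jx_j\|^2$ with $\xi_j\ge0$, so that $\sum_j\xi_j^2\le\mathcal E$. Both $\|Q_jx_j\|$ and $(\gamma/\sigma_j)\|x_j\|$ are at most $\xi_j/\sqrt{\sigma_j}$. As $S-M$ is block diagonal with norm at most $6$, it follows that

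$$x^TSu\ge\mathcal E/2-7\sqrt{\mathcal EY}.$$

Therefore

$$x'^TSx'-x^TSx\le-\eta\mathcal E+14\eta\sqrt{\mathcal EY}+3\eta^2Y\le-\tfrac12\eta\mathcal E+100\eta Y. \tag{12}$$

(3) Finally let

$$\mathcal L=\mathcal E+\eta u^TSu+\frac{\gamma}{100}x^TSx .$$

By (9) and (10), $|u^TSu|\le147\mathcal E$. Moreover,

$$|x^TSx|\le6\sum_j\|P_jx_j\|\|Q_jx_j\|\le3\mathcal E/\gamma .$$

So $\frac45\mathcal E\le\mathcal L\le\frac54\mathcal E$. From (11) and (12),

$$\mathcal L'\le\mathcal L-\frac{\eta\gamma}{200}\mathcal E\le(1-2\cdot10^{-6}\gamma)\mathcal L .$$

Iterating and taking square roots proves the first assertion. For (8), take $\Phi(x)=\frac12x^TAx$. $\square$

For the converse we use analytic functions that omit a ray. This idea comes from the gain margin problem [9] and was applied to iterations with scalar coefficients in [15]. We need a matrix version that also controls the skew-symmetric part of a derivative.

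**Lemma 4.** *Let $Y(z)$ be an $n\times n$ matrix function analytic in $|z-z_0|<r_0$, with $Y(z_0)$ real symmetric positive definite and $Y'(z_0)$ real. Suppose that for every real $X$ with $p\in\{1,2\}$ orthonormal columns, $X^TY(z)X$ never has an eigenvalue in $(-\infty,0]$. Then, for all such $X$,*

$$|\det X^TY(z)X|\le\Big(\frac{r_0+|z-z_0|}{r_0-|z-z_0|}\Big)^{2p}\det X^TY(z_0)X, \tag{13}$$

*and*

$$\|Y(z_0)^{-1/2}Y'(z_0)Y(z_0)^{-1/2}\|\le33/r_0. \tag{14}$$

**Proof.** With the principal logarithm, the function

$$\varphi(z)=\exp\Big(\frac1{2p}\operatorname{tr}\log X^TY(z)X\Big)$$

is analytic, has positive real part, and is positive at $z_0$. Schwarz's lemma, applied to $(\varphi-\varphi(z_0))/(\varphi+\varphi(z_0))$, gives (13).

A real change of basis multiplies both sides of (13) by the same factor, so (13) holds for every real $X$ with $p$ independent columns. Put $\tilde Y(z)=Y(z_0)^{-1/2}Y(z)Y(z_0)^{-1/2}$ and let $|z-z_0|\le r_0/3$. Then $|\det X^T\tilde YX|\le4^p$ for orthonormal $X$.

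Write $\tilde Y_\pm=(\tilde Y\pm\tilde Y^T)/2$, and let $v,w$ be real unit vectors. The case $p=1$ and polarization give $|v^T\tilde Y_+w|\le4$. If $v\perp w$ and $X=[v,w]$, then

$$\det X^T\tilde YX=(v^T\tilde Yv)(w^T\tilde Yw)-(v^T\tilde Y_+w)^2+(v^T\tilde Y_-w)^2 ,$$

so $|v^T\tilde Y_-w|\le\sqrt{48}<7$. Since $v^T\tilde Y_-v=0$, this bound holds without orthogonality too. Thus $|v^T\tilde Y(z)w|\le11$, and Cauchy's estimate gives (14). $\square$

**Theorem 1.** *Let $0\prec B\prec C$ be real symmetric, let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $C^{-1}B$, and put*

$$\gamma=\min_{1\le j\le n}\sqrt{\mu_j\mu_{n+1-j}},\qquad \rho_*=\inf_{H\in R^{n\times n}}\ \sup_{B\preceq A\preceq C}\rho(I-HA),$$

*where $A$ is real symmetric. Then*

$$10^{-6}\gamma\le1-\rho_*\le5000\,\gamma .$$

*Moreover, one matrix $H$ satisfies (8) for all these $A$.*

**Proof.** The substitution $A\to Z^TAZ$, $H\to Z^{-1}HZ^{-T}$ preserves $\rho(T)$ and $\|T^m\|_A$. We may therefore assume $C=I$ and $B=\operatorname{diag}(\mu_j)$.

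(1) For $j<n+1-j$, consider the plane with basis $e_j,e_{n+1-j}$. The matrix

$$M_j=\begin{bmatrix}0&-1\\1&2\end{bmatrix}$$

is adapted to the span of $e_j$. Take $a_j=\mu_j$ and $\sigma_j=\mu_{n+1-j}$. If $n$ is odd, use on the middle coordinate the zero subspace, $M_j=1$ and $a_j=\sigma_j=\mu_j$. Lemma 3 gives (8), and hence the first inequality.

(2) Suppose that $\rho(I-HA)\le1-r$ for all $B\preceq A\preceq I$, where $0<r\le1$. Then $H$ is nonsingular. Put $\Delta=(I-B)^{1/2}$, $T_0=I-HB$ and

$$Y(z)=I+z\Delta(I-zT_0)^{-1}H\Delta,\qquad|z|<1+r .$$

If $X$ is real with orthonormal columns and $0\le t\le1$, then $A_t=B+t\Delta XX^T\Delta$ belongs to the class. Consequently

$$0\ne\det\big(I-z(I-HA_t)\big)=\det(I-zT_0)\,\det\big((1-t)I+tX^TY(z)X\big).$$

So $X^TY(z)X$ has no eigenvalue in $(-\infty,0]$.

Near $z=1$ we have $Y(z)=I+\Delta\big(B+(z^{-1}-1)H^{-1}\big)^{-1}\Delta$. Hence

$$Y(0)=I,\quad Y'(0)=\Delta H\Delta,\qquad Y(1)=B^{-1},\quad Y'(1)=\Delta B^{-1}H^{-1}B^{-1}\Delta .$$

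Put $\hat H=\Delta H\Delta$ and $\Theta=\operatorname{diag}(\theta_j)$, where $\theta_j=\sqrt{\mu_j}/(1-\mu_j)$ is nondecreasing in $j$. Applying (14) with $(z_0,r_0)=(0,1)$ and $(1,r)$ gives

$$\|\hat H\|\le33,\qquad\|(\Theta\hat H\Theta)^{-1}\|\le33/r .$$

Fix $j$. The span of $e_1,\dots,e_j$ contains a unit vector $x$ for which the last $j-1$ coordinates of $\hat H\Theta x$ vanish. For this vector,

$$r/33\le\|\Theta\hat H\Theta x\|\le33\,\theta_j\theta_{n+1-j}.$$

If $\mu_j$ and $\mu_{n+1-j}$ are both at most $1/2$, we get $r\le4356\sqrt{\mu_j\mu_{n+1-j}}$.

Otherwise $\mu_j\mu_{n+1-j}\ge\mu_1/2$. Inequality (13) with $X=e_1$, $z_0=0$, $r_0=1+r$ and $z=1$ gives $\mu_1^{-1/2}\le3/r$. Thus $r\le3\sqrt{2\mu_j\mu_{n+1-j}}$ in this case. Since $j$ was arbitrary, $r\le5000\gamma$. $\square$

The matrix $H$ in this proof uses eigenvectors and is in general dense. We now show that the parallel TOR method has the same order when the vectors of low energy can be described cell by cell. Condition (15) below is a form of the weak approximation property of aggregation multigrid [16], but no coarse problem is solved here.

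**Theorem 2.** *Let every $V_j$ be balanced, and let $P$ project onto $V=\bigoplus_jV_j$. Suppose that $A$ has unit diagonal and*

$$aP+\sigma Q\preceq A\preceq\Lambda I,\qquad0<a\le\sigma<\Lambda. \tag{15}$$

*Then the parallel multisplitting TOR method (6) with*

$$\alpha=\frac1{1+\sqrt{a/\sigma}},\qquad\beta=0,\qquad\omega=\frac{\alpha}{2000\Lambda}$$

*satisfies, for any number of processors,*

$$\|T^m\|_A\le\frac54\Big(1-10^{-6}\frac{\sqrt{a\sigma}}{\Lambda}\Big)^m,\qquad m=0,1,\dots. \tag{16}$$

*The same $H$ gives (16) for every symmetric $A$ satisfying (15), whatever its diagonal. If $V\ne\{0\}$, no real matrix $H$ has a worst-case rate greater than $5000\sqrt{a\sigma}/\Lambda$ on this class.*

**Proof.** By Lemma 2 we may apply Lemma 3 to $A/\Lambda$, with $M_j=I-R_j$, $a_j=a/\Lambda$, $\sigma_j=\sigma/\Lambda$ and $\gamma=\sqrt{a\sigma}/\Lambda$. The resulting iteration for $A$ has

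$$H=\frac1{2000\Lambda}\big((1+\sqrt{a/\sigma})I-R\big)^{-1}=\omega(I-\alpha R)^{-1}.$$

This proves (16).

Since the matrices $G_i$ are nonsingular, $\dim V\le n/3$. For $V\ne\{0\}$, $B=aP+\sigma Q$ and $C=\Lambda I$, the number $\gamma$ of Theorem 1 therefore equals $\sqrt{a\sigma}/\Lambda$. The last assertion follows. $\square$

We next verify (15) for elliptic problems. Let $\Omega\subset R^d$ be a bounded Lipschitz domain, and let $\mathfrak a$ be a symmetric, bounded, coercive form on $H_0^s(\Omega)^q$, where $s,q\ge1$ are integers. Examples are diffusion, linear elasticity and the clamped plate. The symbol $\lesssim$ hides constants independent of $h\le1$. We assume that the basis functions $\phi_i\in H_0^s(\Omega)^q$ have the following usual properties of conforming elements on quasi-uniform meshes (see [2]).

- **(F1)** Each $\phi_i$ vanishes outside the ball of radius $h$ about a node $z_i\in\bar\Omega$. Every ball of radius $h$ contains $z_i$ for boundedly many $i$. Also $\|\phi_i\|_{L^2}^2\lesssim h^d$ and $\|\phi_i\|_{H^s}^2\lesssim h^{d-2s}$.
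- **(F2)** There are functions $\psi_i$, supported in the same balls, with $(\psi_i,\phi_l)_{L^2}=\delta_{il}$ and $\|\psi_i\|_{L^2}^2\lesssim h^{-d}$.
- **(F3)** Every vector polynomial $p$ of degree less than $s$ equals $\sum_i(\psi_i,p)\phi_i$ at the points of $\Omega$ farther than $2h$ from $\partial\Omega$.

**Corollary 1.** *Assume (F1)–(F3). Let $A$ be the stiffness matrix scaled to unit diagonal, and let $\lambda$ be its least eigenvalue. Then $\lambda\gtrsim h^{2s}$, and the following hold.*

(1) *There is a TOR method (6) with cells of bounded size such that $\|T^m\|_A\le\frac54(1-c\sqrt\lambda)^m$. Here $c>0$ is independent of $h$ and $K$. In particular, the rate is $\gtrsim h^s$.*

(2) *Fix $C_0$. Let $H$ be any matrix with $H_{il}=0$ for $\|z_i-z_l\|>C_0h$. If $0<r\le1$ and $\|(I-HA)^m\|_A\le C_0(1-r)^m$ for all $m$, then $r\lesssim\sqrt\lambda$.*

**Proof.** Extend all functions by zero. By (F1), (F2) and Friedrichs' inequality on a ball, $\mathfrak a(\phi_i,\phi_i)$ has exact order $h^{d-2s}$. After rescaling $\phi_i$ and $\psi_i$ by bounded factors, we have $x^TAx=h^{2s-d}\mathfrak a(u,u)$ for $u=\sum_ix_i\phi_i$.

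The rows of $A$ have boundedly many nonzero entries, each of modulus at most $1$. So $\Lambda=\|A\|\lesssim1$. Since $x_i=(\psi_i,u)$,

$$\|x\|^2\lesssim h^{-d}\|u\|_{L^2}^2\lesssim h^{-2s}x^TAx ,$$

and $\lambda\gtrsim h^{2s}$.

(1) Partition $R^d$ into cubes $\Gamma$ of side $\ell h$, where $\ell\ge8$. The indices with $z_i\in\Gamma$ form a cell. Let $t\Gamma$ be the concentric cube of side $t\ell h$.

If $2\Gamma\subset\Omega$, let $V_\Gamma$ consist of the vectors $v=((\psi_i,p))_{z_i\in\Gamma}$ with $\deg p<s$. By (F3), $p=\sum_{z_i\in\Gamma}v_i\phi_i$ on $\frac12\Gamma$. Equivalence of norms on polynomials gives

$$v_i^2\lesssim\sup_{2\Gamma}|p|^2\lesssim(\ell h)^{-d}\|p\|_{L^2(\frac12\Gamma)}^2\lesssim\ell^{-d}\|v\|^2,$$

with constants independent of $\ell$. Fix $\ell$ so large that (7) holds. Then $V_\Gamma$ is balanced, and the Bramble–Hilbert lemma gives

$$\operatorname{dist}(x_\Gamma,V_\Gamma)^2\lesssim h^{-d}\min_p\|u-p\|_{L^2(2\Gamma)}^2\lesssim h^{2s-d}|u|_{H^s(2\Gamma)}^2 .$$

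For the other nonempty cells take $V_\Gamma=\{0\}$. Since $\Omega$ is Lipschitz, a fixed fraction of $3\Gamma$ then lies outside $\Omega$. Friedrichs' inequality gives $\|x_\Gamma\|^2\lesssim h^{2s-d}|u|_{H^s(3\Gamma)}^2$.

Summing over the cells, we find $\sigma_0Q\preceq A$ for some $\sigma_0\in(0,1]$ independent of $h$. Also $\lambda I\preceq A$ and $\lambda\le1$. Thus (15) holds with $a=\sigma_0\lambda/2$ and $\sigma=\sigma_0/2$, and Theorem 2 applies.

(2) Call a vector local if it is supported on the nodes in a ball of radius $O(h)$. By Friedrichs' inequality, local vectors satisfy $\|x\|\lesssim\|x\|_A$. The vector $HAe_l$ is local and $\|HAe_l\|_A\le1+C_0$, so the entries of $HA$ are bounded.

The vector $w=H^Te_i$ is local, so $\|w\|^2\lesssim w^TAw\le\|w\|\|Aw\|$. Here $(Aw)^T$ is a row of $HA$ and has boundedly many nonzero entries. Thus the entries of $H$ are bounded, and $\|H\|\lesssim1$.

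Summing the powers of $I-HA$ gives $\|(HA)^{-1}\|_A\le C_0/r$. For a unit vector $v$ with $Av=\lambda v$,

$$\sqrt\lambda=\|v\|_A\le\frac{C_0}r\|HAv\|_A\le\frac{C_0}r\lambda\sqrt\Lambda\,\|H\| .$$

Hence $r\lesssim\sqrt\lambda$. $\square$

We now return to the range (3). Chang's hypothesis on the splittings amounts to the entrywise identity

$$|L_k|+|F_k|=|L_k+F_k|,\qquad k=1,\dots,K. \tag{17}$$

The positive definite theorem of [13] requires each $E_k$ to be a multiple of $I$. The next result allows all diagonal weights.

**Theorem 3.** *Let $A$ be symmetric positive definite, let (17) hold, and let the weights $E_k$ be arbitrary. If*

$$0\le\alpha,\beta\le\omega,\qquad0<\omega<2,\qquad(2-\omega)(2-\omega\rho_J)>1,$$

*then the method (4) satisfies $\|T\|_A<1$. In particular, it converges for $0\le\alpha,\beta\le\omega$ and $0<\omega<3/(2(1+\rho_J))$.*

**Proof.** Let $N=(n_{ij})$ be $\omega$ times the strictly lower triangular part of $I-A$. By (17), each entry of $\alpha L_k+\beta F_k$ lies between $0$ and the corresponding $n_{ij}$. For $x\ne0$ put

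$$f=-Ax,\qquad z^k=(I-\alpha L_k-\beta F_k)^{-1}f,\qquad z=\sum_kE_kz^k,\qquad w=f+Nz .$$

Then $Tx=x+\omega z$ and

$$\|x\|_A^2-\|Tx\|_A^2=\omega\sum_i(2z_iw_i-\omega z_i^2). \tag{18}$$

Define intervals recursively by

$$I_i=f_i+\sum_{j<i}n_{ij}J_j,\qquad J_i=\operatorname{conv}(\{0\}\cup I_i).$$

By induction on $i$, $z_i^k\in I_i$ for all $k$. Hence $z_i\in I_i$, and then $w_i\in I_i$.

Let $\ell_i$ be the length of $J_i$, and let $\delta_i$ be the distance from $0$ to $I_i$. Since $I_i$ has length $(|N|\ell)_i$, we have $\delta=\ell-|N|\ell$. We claim that

$$2z_iw_i-\omega z_i^2\ge2\ell_i\delta_i-\frac{\ell_i^2}{2-\omega}. \tag{19}$$

If $\delta_i=0$, the left side is at least $(2-\omega)z_i^2-2|z_i|\ell_i$, and (19) follows by completing the square.

Otherwise, changing signs if necessary, $I_i=[\delta_i,\ell_i]$. The left side is then at least $2z_i\delta_i-\omega z_i^2$, which is concave in $z_i$. At $z_i=\delta_i$ the required bound follows by completing the square. At $z_i=\ell_i$ it follows from $\omega(2-\omega)\le1$. This proves (19).

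As $2\ell^T|N|\ell\le\omega\rho_J\|\ell\|^2$, the sum in (18) is at least

$$\Big(2-\omega\rho_J-\frac1{2-\omega}\Big)\|\ell\|^2 .$$

This is positive, because $f\ne0$ implies $\ell\ne0$. Finally, if $0<\omega<3/(2(1+\rho_J))$, then $(2-\omega)(2-\omega\rho_J)>(2-\omega)(\frac12+\omega)>1$. $\square$

**Example 1.** For the model problem, cells of two points suffice and the constants are much better than in (16). Let $A$ be the five-point Dirichlet Laplacian on the unit square, scaled to unit diagonal, with $1/h\ge7$ odd. Divide each grid row into adjacent pairs. In the lower triangle of $I-A$, let $L$ contain the entries $1/4$ that join the two points of a pair, and let $F$ contain the others. Then (17) holds. With $\tau=\sin(\pi h/2)$, we show that

$$(\omega,\alpha,\beta)=\big(\tfrac14,\ 8-32\tau,\ 0\big)\qquad\text{gives}\qquad\rho(T)^2\le1-\tau/16 .$$

Thus the rate is $\gtrsim h$, although all pairs are relaxed independently.

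Put $\delta=4\tau$, $\theta=1-\delta$, $N=8L$ and $M=I-\theta N$. Then $M^{-1}=I+\theta N$. Suppose $Tx=\zeta x$ with $x^*Ax=1$, and put $\nu=\omega/(1-\zeta)=x^*Mx$.

For $y=Ax$ we have $1/\nu=y^*M^{-1}y$ and $|y^*Ny|\le\|y\|^2\le2$. So $1/\nu$ lies in the disc with centre and radius $\|y\|^2$. It follows that $g=\operatorname{Re}\nu\ge1/4=\omega$.

Let $x_1$ and $x_2$ collect the first and second components of the pairs. Then $\|x_1-x_2\|^2\le4$. The least eigenvalue of $A$ is $2\tau^2$, so $\|x\|^2\le1/(2\tau^2)$. Also

$$g=\delta\|x\|^2+\theta\|x_1-x_2\|^2,\qquad(\operatorname{Im}\nu)^2\le\theta^2\|x_1+x_2\|^2\|x_1-x_2\|^2\le8\theta^2\|x\|^2 .$$

Therefore

$$\frac{|\nu|^2}g\le\frac\delta{2\tau^2}+4\theta+\frac{8\theta^2}\delta\le\frac\delta{2\tau^2}+\frac8\delta=\frac4\tau .$$

We conclude that $1-|\zeta|^2=\omega(2g-\omega)/|\nu|^2\ge\omega g/|\nu|^2\ge\tau/16$.

**Example 2.** The range (3) fails for positive definite matrices at every prescribed value $\rho_J=\rho_0>1$.

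Take $n>\rho_0+2$. Let $J$ be symmetric, with entry $1$ between any two distinct indices less than $n$, entry $\varepsilon>0$ between $n-1$ and $n$, and zeros elsewhere. Put $A=I+tJ$ with $t=\rho_0/\rho(J)$. As $\varepsilon\to0$, we have $t\to\rho_0/(n-2)<1$. So $A$ is positive definite for small $\varepsilon$.

Take $K=2$, $E_2=e_ne_n^T$ and $L_1=0$. Let $L_2$ consist of the last two rows of the strictly lower part of $I-A$. Then (17) holds. For $\alpha=\omega$ and $\beta=0$,

$$H=\omega(I+e_ng^T),\qquad g=\omega t\varepsilon\Big(\omega t\sum_{j\le n-2}e_j-e_{n-1}\Big).$$

Let $\omega=2/(1+\rho_0)$, so that $\omega\rho_0>1$. The unit Perron vector $v>0$ of $A$ tends to a multiple of $(1,\dots,1,0)^T$. Hence $g^Tv>0$ for small $\varepsilon$.

The largest eigenvalue $\Lambda=1+\rho_0$ of $A$ is simple, so $\operatorname{adj}(\Lambda I-A)=\kappa vv^T$ with $\kappa>0$. Thus

$$\det\big(\Lambda I-(I+e_ng^T)A\big)=-\kappa\Lambda(g^Tv)v_n<0 .$$

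Therefore $(I+e_ng^T)A$ has a real eigenvalue greater than $\Lambda$, and $T$ has one below $-1$. By continuity, the method also diverges for slightly smaller $\omega=\alpha$, which lie inside (3).

## 4. Remarks

(1) Nonsymmetry is essential in Theorem 1. If a symmetric $H$ has worst-case spectral radius $\rho<1$, then $A=C$ gives $H\preceq(1+\rho)C^{-1}$, and $A=B$ gives $1-\rho\le2\mu_1$. Some restriction on $V$ in Theorem 2 is also necessary. If $\dim V>n/2$, Theorem 1 shows that the optimal worst-case rate on the class (15) has only the order $a/\Lambda$.

(2) The rate in Corollary 1 cannot be reached, with the same cells, by a method that decreases the energy at each step. Suppose $M=H^{-1}$ is block diagonal and $\|T\|_A<1$. Then $M+M^T\succeq A$, and hence $M+M^T\succeq A_0$, the block diagonal part of $A$. Since $M=A\sum_mT^m$,

$$\sum_m\|T^m\|_A\ge\max_{v\ne0}\frac{v^TA_0v}{2v^TAv}\gtrsim\frac1\lambda .$$

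For the method of Corollary 1 this sum is $O(\lambda^{-1/2})$.

(3) By Lemma 3, the matrices $H$ of Theorems 1 and 2 give the same global estimates for nonlinear systems $\nabla\Phi(x)=0$, with $\mathcal E^{1/2}$ in place of the energy norm. It suffices that the Hessian of $\Phi$ lies everywhere in the relevant class.

(4) The general constants are crude. We have determined the order of the optimal rate but not its exact value, and we do not claim that the method is faster than Chebyshev iteration or conjugate gradients. We leave open the best constant in Theorem 3, which lies in $[3/2,2)$, and the chaotic version of (6).

## References

[1] L. Adams and J.M. Ortega, A multi-color SOR method for parallel computation, in: *Proc. 1982 Internat. Conf. on Parallel Processing*, 53–56.

[2] S.C. Brenner and L.R. Scott, *The Mathematical Theory of Finite Element Methods* (Springer, New York, 3rd ed., 2008).

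[3] D.-W. Chang, Convergence analysis of the parallel multisplitting TOR method, *J. Comput. Appl. Math.* **72** (1996) 169–177.

[4] P. Diaconis, S. Holmes and R.M. Neal, Analysis of a nonreversible Markov chain sampler, *Ann. Appl. Probab.* **10** (2000) 726–752.

[5] G.J. Fix and K. Larsen, On the convergence of SOR iterations for finite element approximations to elliptic boundary value problems, *SIAM J. Numer. Anal.* **8** (1971) 536–547.

[6] A. Frommer and G. Mayer, Convergence of relaxed parallel multisplitting methods, *Linear Algebra Appl.* **119** (1989) 141–152.

[7] G.H. Golub and R.S. Varga, Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, *Numer. Math.* **3** (1961) 147–168.

[8] C.-R. Hwang, S.-Y. Hwang-Ma and S.-J. Sheu, Accelerating Gaussian diffusions, *Ann. Appl. Probab.* **3** (1993) 897–913.

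[9] P. Khargonekar and A. Tannenbaum, Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty, *IEEE Trans. Automat. Control* **30** (1985) 1005–1013.

[10] T. Lelièvre, F. Nier and G.A. Pavliotis, Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion, *J. Stat. Phys.* **152** (2013) 237–274.

[11] A.W. Marcus, D.A. Spielman and N. Srivastava, Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem, *Ann. of Math.* **182** (2015) 327–350.

[12] Yu. Nesterov, *Introductory Lectures on Convex Optimization* (Kluwer, Boston, 2004).

[13] D.P. O'Leary and R.E. White, Multi-splittings of matrices and parallel solution of linear systems, *SIAM J. Algebraic Discrete Methods* **6** (1985) 630–640.

[14] A. Olshevsky and J.N. Tsitsiklis, A lower bound for distributed averaging algorithms, arXiv:1003.5941.

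[15] V. Ugrinovskii, I.R. Petersen and I. Shames, A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions, arXiv:2305.06593.

[16] P. Vaněk, J. Mandel and M. Brezina, Algebraic multigrid by smoothed aggregation for second and fourth order elliptic problems, *Computing* **56** (1996) 179–196.

[17] R.S. Varga, *Matrix Iterative Analysis* (Prentice-Hall, Englewood Cliffs, NJ, 1962).

[18] C. Villani, Hypocoercivity, *Mem. Amer. Math. Soc.* **202** (2009), no. 950.

[19] D. Wang, On the convergence of the parallel multisplitting AOR algorithm, *Linear Algebra Appl.* **154–156** (1991) 473–486.

[20] D.M. Young, *Iterative Solution of Large Linear Systems* (Academic Press, New York, 1971).
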